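# A SHORT CONVERGENCE PROOF FOR A KRASNOSELSKII-TYPE SUBGRADIENT EXTRAGRADIENT ALGORITHM WITH SUMMABLE INERTIAL TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheawborisut and Khuangsatung stated a weak convergence theorem for an inertial algorithm that seeks, in a real Hilbert space, a fixed point of a nonexpansive mapping solving finitely many inverse strongly monotone variational inequalities. Their statement asks only that the inertial terms tend to zero, and in that form it is false. Their argument uses summability of these terms. With that correction, and with their other hypotheses unchanged, we give a short self-contained proof of both conclusions: the iterates converge weakly to a solution, and their projections onto the solution set converge strongly to the same point. One elementary lemma treats the variational inequalities and the fixed point problem together, and one inequality gives both limits. Two examples show why the correction is needed.

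*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Keywords:* Subgradient extragradient algorithm, variational inequality, fixed point, inertial term.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$ and $F(T)$ for the fixed point set of a mapping $T$. The variational inequality for $A:H\to H$ on $C$ has the solution set

$$VI(C,A)=\{p\in C:\ \langle Ap,v-p\rangle\ge0\ \text{ for all } v\in C\}.\tag{1.1}$$

In 1976, Korpelevich [14] approached (1.1) by the extragradient method, which projects onto $C$ twice per step. In 2011, Censor, Gibali and Reich [5] showed that, for monotone Lipschitz $A$ and small $\lambda>0$, a half-space can take the place of $C$ in the second projection:

$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ Q_n=\{v\in H:\langle x_n-\lambda Ax_n-y_n,\,v-y_n\rangle\le0\},\\ x_{n+1}=P_{Q_n}(x_n-\lambda Ay_n).\end{cases}\tag{1.2}$$

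Thong and Hieu [18] added inertia, a linesearch and a fixed point step to (1.2). Kheawborisut and Kangtunyakarn [12] treated several operators by putting $A=\sum_i a_iA_i$. For the fixed point problem alone, Kanzow and Shehu [11] studied the inexact Krasnoselskii–Mann iteration

$$x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n,\qquad \alpha_n+\beta_n\le1.\tag{1.3}$$

In 2024, Kheawborisut and Khuangsatung [13] merged these schemes into Algorithm 1 below, with inverse strongly monotone $A_i$ and nonexpansive $T$. Their Theorem 3.3 asserts that $\{x_n\}$ converges weakly to some $z\in\Gamma=\bigcap_iVI(C,A_i)\cap F(T)$ and that $P_\Gamma x_n\to z$. Its hypothesis on the inertial terms is

$$\lim_{n\to\infty}\theta_n\|x_n-x_{n-1}\|=0.\tag{1.4}$$

Under (1.4) the assertion is false, already for $H=\mathbb R$ (Example 5.1). The proof in [13] applies a lemma on summable perturbations to its inequality (3.11), so the hypothesis it actually uses is

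$$\sum_{n=1}^\infty|\theta_n|\,\|x_n-x_{n-1}\|<\infty.\tag{1.5}$$

Under (1.5), inertia is a summable perturbation, as in the work of Dong, Gibali, Jiang and Tang [8]. Even so, the route through the literature needs five separate results after the basic estimate:

- (a) a Minty-type or maximal monotonicity argument, to pass to weak limits in the variational inequality (see [8]);
- (b) the identity $VI(C,\sum_i a_iA_i)=\bigcap_iVI(C,A_i)$, valid when the right side is nonempty [10, 12];
- (c) the demiclosedness principle for $I-T$ (see [2]);
- (d) Opial's lemma [16];
- (e) a Cauchy estimate for $\{P_\Gamma x_n\}$ [6, 7, 17], followed by the identification of its limit.

**Question.** Can the corrected theorem be proved directly, without these five results?

We show that it can. The basic estimate contains the nonnegative terms $\langle A_iy_n,y_n-p\rangle$, which [13] discards. We keep them and find that each tends to zero. A few lines (Lemma 2.3) then place every weak cluster point in $\Gamma$, replacing (a), (b) and (c). The single inequality (3.7) replaces (d) and (e). Apart from the necessary change from (1.4) to (1.5), we add no hypothesis and lose no conclusion. The origins of the ideas are recorded in Remark 3.4.

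Section 2 contains the lemma and Section 3 the convergence proof. Section 4 applies the theorem to a system of variational inequalities, and Section 5 gives the counterexamples.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We use two textbook facts about weak convergence [2]. Closed convex sets are weakly closed. A bounded sequence has a weak cluster point (the weak limit of a subsequence), and converges weakly if it has only one. We also use the following standard property of projections.

**Lemma 2.1.** ([2]) *Let $K\subset H$ be nonempty, closed and convex, and let $x\in H$, $y\in K$. Then $y=P_Kx$ if and only if $\langle x-y,v-y\rangle\le0$ for all $v\in K$.*

For $u,v\in H$ and $\alpha,\beta\in\mathbb R$, expansion gives

$$2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2,\tag{2.1}$$

$$\|\alpha u+\beta v\|^2=(\alpha+\beta)\big(\alpha\|u\|^2+\beta\|v\|^2\big)-\alpha\beta\|u-v\|^2.\tag{2.2}$$

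**Definition 2.2.** A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$ in its domain. For $\xi>0$, a mapping $B$ is *$\xi$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y$ in its domain.

Such a mapping $B$ is $1/\xi$-Lipschitz. If $T:H\to H$ is nonexpansive, then (2.1) with $u=x-y$ and $v=u-(Tx-Ty)$ shows that $I-T$ is $\frac12$-inverse strongly monotone. Since

$$F(T)=VI(H,I-T),\tag{2.3}$$

the next lemma covers fixed points as well as variational inequalities.

**Lemma 2.3.** *Let $K\subset H$ be closed and convex, let $B:H\to H$ be $\xi$-inverse strongly monotone, and let $p\in VI(K,B)$. Then:*

1. *$\langle Bv,v-p\rangle\ge0$ for all $v\in K$;*
2. *if $v_n\in K$, $v_n\rightharpoonup q$ and $\langle Bv_n,v_n-p\rangle\to0$, then $q\in VI(K,B)$;*
3. *$VI(K,B)$ is closed and convex.*

*Proof.* For $v\in K$ we have

$$\langle Bv,v-p\rangle\ge\langle Bv-Bp,v-p\rangle\ge\xi\|Bv-Bp\|^2.$$

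This proves (1). In (2), it shows that $Bv_n\to Bp$. Pairing this strong limit with $v_n\rightharpoonup q$ gives $\langle Bp,q-p\rangle=0$ and

$$\xi\|Bv_n-Bq\|^2\le\langle Bv_n-Bq,v_n-q\rangle\to0.$$

Thus $Bq=Bp$. Since $q\in K$ and $\langle Bq,v-q\rangle=\langle Bp,v-p\rangle\ge0$ for all $v\in K$, (2) follows.

In (3), closedness follows from the continuity of $B$. Let $q=tp+(1-t)p'$ with $p'\in VI(K,B)$ and $0<t<1$. Then $t\langle Bq,q-p\rangle+(1-t)\langle Bq,q-p'\rangle=0$, so both terms vanish by (1). Now apply (2) with $v_n=q$. □

## 3. Main result

Let $A_i:H\to H$ be $\xi_i$-inverse strongly monotone for $i=1,\dots,N$, and put $\eta=\min_i\xi_i$. Let $T:H\to H$ be nonexpansive, and suppose that

$$\Gamma=\bigcap_{i=1}^NVI(C,A_i)\cap F(T)\ne\emptyset.$$

By Lemma 2.3(3) and (2.3), $\Gamma$ is closed and convex. Take $\theta_n\in\mathbb R$, $r_n\in H$ and $\alpha_n,\beta_n\in[0,1]$ with $\delta_n:=1-\alpha_n-\beta_n\ge0$. The conditions on these data are:

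- (i) $0<c\le\beta_n\le d<1$ for some constants $c,d$ and all $n$;
- (ii) $\sum_n|\theta_n|\,\|x_n-x_{n-1}\|<\infty$;
- (iii) $\sum_n\delta_n<\infty$;
- (iv) $\sum_n\|r_n\|<\infty$.

Only (ii) differs from [13].

**Algorithm 1** ([13]).

**Initialization:** Fix $x_0,x_1\in H$, $\gamma>0$, $l,\mu\in(0,1)$ and weights $a_i>0$ with sum $1$. Write $A=\sum_{i=1}^Na_iA_i$.

**Iterative steps:** For $n\ge1$, do the following.

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$. Let $\tau_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_C(w_n-\tau_nAw_n)$ satisfies

$$\tau_n\sum_{i=1}^Na_i\|A_iw_n-A_iy_n\|\le\mu\|w_n-y_n\|.\tag{3.1}$$

**Step 2:** Put $z_n=P_{Q_n}(w_n-\tau_nAy_n)$, where

$$Q_n=\{v\in H:\langle w_n-\tau_nAw_n-y_n,\,v-y_n\rangle\le0\}.$$

**Step 3:** Put $x_{n+1}=\alpha_nw_n+\beta_nTz_n+r_n$.

**Lemma 3.1.** *The search in Step 1 terminates, and $\tau_n\ge\min\{\gamma,l\mu\eta\}$.*

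*Proof.* Each $A_i$ is $1/\eta$-Lipschitz, so every trial value at most $\mu\eta$ passes (3.1). Hence the search stops, and either $\tau_n=\gamma$ or the rejected value $\tau_n/l$ exceeds $\mu\eta$. □

**Lemma 3.2.** *For $p\in\Gamma$, every summand of*

$$R_n(p)=(1-\mu)\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big)+\alpha_n\|w_n-Tz_n\|^2+2\tau_n\sum_{i=1}^Na_i\langle A_iy_n,y_n-p\rangle$$

*is nonnegative, and*

$$\|x_{n+1}-p+\delta_np-r_n\|^2+\beta_nR_n(p)\le\|w_n-p\|^2.\tag{3.2}$$

*Proof.* Nonnegativity follows from Lemma 2.3(1), because $y_n\in C$. We drop the index $n$. Lemma 2.1 gives $p\in C\subset Q$. From $z=P_Q(w-\tau Ay)$ and from $z\in Q$, respectively, we get

$$\langle w-\tau Ay-z,\,p-z\rangle\le0,\qquad\langle w-\tau Aw-y,\,z-y\rangle\le0.$$

Their sum is

$$\langle w-z,p-z\rangle+\langle w-y,z-y\rangle+\tau\langle Ay,y-p\rangle\le\tau\langle Aw-Ay,z-y\rangle.$$

By (3.1), the right side is at most $\mu\|w-y\|\|z-y\|\le\frac\mu2(\|w-y\|^2+\|z-y\|^2)$. Applying (2.1) to the first two terms on the left, we obtain

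$$\|z-p\|^2+(1-\mu)\big(\|w-y\|^2+\|z-y\|^2\big)+2\tau\langle Ay,y-p\rangle\le\|w-p\|^2.\tag{3.3}$$

Next, $x_{n+1}-p+\delta p-r=\alpha(w-p)+\beta(Tz-p)$. By (2.2), $\alpha+\beta\le1$ and $\|Tz-p\|\le\|z-p\|$, the squared norm of this vector is at most

$$\alpha\|w-p\|^2+\beta\|z-p\|^2-\alpha\beta\|w-Tz\|^2.$$

Inserting (3.3) and using $\alpha+\beta\le1$ again gives (3.2). □

**Theorem 3.3.** *Let $A_1,\dots,A_N:H\to H$ be inverse strongly monotone, let $T:H\to H$ be nonexpansive, and let $\Gamma\neq\emptyset$. If conditions (i)–(iv) hold, then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point $z\in\Gamma$, and $P_\Gamma x_n\to z$ strongly.*

*Proof.* First, we show that the distance from $x_n$ to each $p\in\Gamma$ converges. Put

$$t_n=\sum_{k\ge n}\big(\|w_k-x_k\|+\delta_k+\|r_k\|\big).$$

By (ii)–(iv), $t_n$ is finite and tends to $0$. By (3.2),

$$\|x_{n+1}-p\|\le\|x_n-p\|+\|w_n-x_n\|+\delta_n\|p\|+\|r_n\|.$$

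Hence $\|x_n-p\|+t_n(1+\|p\|)$ is nonincreasing. Therefore $\{x_n\}$ is bounded, $L(p):=\lim_n\|x_n-p\|$ exists, and

$$L(p)\le\|x_n-p\|+t_n(1+\|p\|)\qquad(p\in\Gamma,\ n\ge1).\tag{3.4}$$

Next, let $q$ be any weak cluster point of $\{x_n\}$, say $x_{n_j}\rightharpoonup q$. We show that $q\in\Gamma$. Fix $p\in\Gamma$. Both squared norms in (3.2) tend to $L(p)^2$ and $\beta_n\ge c$, so $R_n(p)\to0$. Since $\liminf_n\alpha_n\ge1-d>0$ and $\inf_n\tau_n>0$, the vectors $w_n-y_n$, $z_n-y_n$ and $w_n-Tz_n$ tend to $0$, and so does each $\langle A_iy_n,y_n-p\rangle$. Also $w_n-x_n\to0$. Thus $y_{n_j}\rightharpoonup q$, $z_{n_j}\rightharpoonup q$, $\{z_n\}$ is bounded, and

$$\langle A_iy_n,y_n-p\rangle\to0\quad(1\le i\le N),\qquad\langle(I-T)z_n,z_n-p\rangle\to0.\tag{3.5}$$

Lemma 2.3(2), applied to each $(C,A_i)$ and to $(H,I-T)$, gives $q\in\Gamma$.

Finally, we show that $u_n:=P_\Gamma x_n\to q$. For any $p\in\Gamma$, expanding $\|(x_{n_j}-q)+(q-p)\|^2$ and letting $j\to\infty$ gives

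$$L(p)^2=L(q)^2+\|p-q\|^2.\tag{3.6}$$

We have $\|x_n-u_n\|\le\|x_n-q\|$, so $\{u_n\}$ is bounded. Taking $p=u_n$ in (3.6) and (3.4) yields

$$\|u_n-q\|^2\le\big(\|x_n-q\|+t_n(1+\|u_n\|)\big)^2-L(q)^2\longrightarrow0.\tag{3.7}$$

So every weak cluster point of the bounded sequence $\{x_n\}$ equals $z:=\lim_nP_\Gamma x_n\in\Gamma$. Hence $x_n\rightharpoonup z$. □

**Remark 3.4.** The ingredients have the following sources.

1. Lemma 3.1 and inequality (3.3) are the usual estimates for this method [5, 13, 18]. The use of (2.2) follows [11, 13]. Treating inertia as a summable error follows [8], and (3.4) is a quasi-Fejér estimate in the sense of [6].
2. Testing a candidate $q$ against one known solution $p$ through $\langle Bq,q-p\rangle$ is the paramonotonicity argument of Bruck [4]; see also Bello Cruz and Iusem [3]. Lemma 2.3 is a sequential form of it for inverse strongly monotone mappings. It does not extend to all monotone mappings, as a rotation of the plane by a right angle shows.
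3. Identity (3.6) is the classical identity behind Opial's lemma and asymptotic centers; see [16] and [1, Fact 3.3]. Conclusions of the form $z=\lim P_\Gamma x_n$ appear in Takahashi and Toyoda [17].

The simplification lies in how these ideas are combined. Keeping the terms in (3.5) lets one lemma handle all $N+1$ constraints. Evaluating (3.6) at $p=P_\Gamma x_n$ proves at once that the cluster point is unique, that the projections converge, and that the two limits agree.

**Remark 3.5.** Condition (ii) can be enforced while the algorithm runs. Fix a summable sequence $\varepsilon_n>0$, and choose $\theta_n$ with $|\theta_n|\,\|x_n-x_{n-1}\|\le\varepsilon_n$.

## 4. Application

Let $D_j:C\to H$ be $d_j$-inverse strongly monotone and $\lambda_j\in(0,2d_j)$ for $j=1,2$, and let $b\in[0,1]$. Kangtunyakarn [10] considered the problem of finding $(x^*,z^*)\in C\times C$ such that, for all $v\in C$,

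$$\begin{cases}\langle x^*-(I-\lambda_1D_1)(bx^*+(1-b)z^*),\,v-x^*\rangle\ge0,\\ \langle z^*-(I-\lambda_2D_2)x^*,\,v-z^*\rangle\ge0.\end{cases}\tag{4.1}$$

Put $S_j=P_C(I-\lambda_jD_j)$, and define $G:H\to C$ by $G=S_1\big(bI+(1-b)S_2\big)P_C$. The last factor $P_C$ extends the mapping of [10] from $C$ to $H$. The following is the corrected form of [13, Theorem 4.2].

**Theorem 4.1.** *Let $A_1,\dots,A_N:H\to H$ be inverse strongly monotone, and suppose that $\Omega=\bigcap_iVI(C,A_i)\cap F(G)\ne\emptyset$. Run Algorithm 1 with $T=G$ under conditions (i)–(iv). Then $x_n\rightharpoonup z\in\Omega$, $P_\Omega x_n\to z$, and $(z,S_2z)$ solves (4.1).*

*Proof.* For $x,y\in C$,

$$\|(I-\lambda_jD_j)x-(I-\lambda_jD_j)y\|^2\le\|x-y\|^2-\lambda_j(2d_j-\lambda_j)\|D_jx-D_jy\|^2.$$

Since $P_C$ is nonexpansive, so are $S_1$, $S_2$ and $G$. Theorem 3.3 therefore applies. By Lemma 2.1, $z=Gz$ implies (4.1) for the pair $(z,S_2z)$. □

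## 5. Examples

In both examples $C=H$ and every $A_i$ is zero. Then $y_n=z_n=w_n$ and $\Gamma=F(T)$, and Algorithm 1 becomes

$$x_{n+1}=\alpha_nw_n+\beta_nTw_n+r_n.$$

Neither example is used in the proof of Theorem 3.3.

**Example 5.1.** Let $H=\mathbb R$, $T=I$, $\alpha_n=\beta_n=\frac12$ and $r_n=0$. Conditions (i), (iii) and (iv) hold. Given positive numbers $\varepsilon_0,\varepsilon_1,\dots$, take $x_0=0$, $x_1=\varepsilon_0$ and $\theta_n=\varepsilon_n/\varepsilon_{n-1}$. By induction,

$$x_{n+1}-x_n=\theta_n|x_n-x_{n-1}|=\varepsilon_n.$$

Hence $\{x_n\}$ converges if and only if $\sum_n\varepsilon_n<\infty$. So no nonsummable positive bound on the inertial terms can replace (ii). In particular, $\varepsilon_n=1/(n+1)$ gives

$$\theta_n=\frac n{n+1}\in(0,1),\qquad\theta_n|x_n-x_{n-1}|\to0,\qquad x_n=1+\frac12+\dots+\frac1n\to\infty.$$

This disproves [13, Theorem 3.3] as printed.

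One might hope to keep (1.4) by assuming $0\le\theta_n\le\theta<1$. The next example rules this out for every $\theta\in(0,1)$, with a value of $\beta_n$ that depends on $\theta$. Testing inertial schemes on the eigenvalues of a linear mapping is a familiar technique; see [9, 15].

**Example 5.2.** Fix $\theta\in(0,1)$, and take $\alpha_n=\theta$, $\beta_n=1-\theta$. For complex $s$, put $\rho(s)=s^2/((1+\theta)s-\theta)$. Partial fractions give

$$\frac{1-\theta}{1-\rho(s)}=\frac1{1-s}+\frac{\theta^2}{s-\theta}.$$

If $|s|=1$, $s\ne1$ and $\operatorname{Re}s>\theta$, the real part of the right side exceeds $\frac12$. By continuity, for each $k\ge1$ it also exceeds $\frac12$ at some $s_k$ with $|s_k|>1$ and $|s_k-1|\le k^{-2}$. Write $\rho_k=\rho(s_k)=\theta+(1-\theta)\kappa_k$. Then $\operatorname{Re}\frac1{1-\kappa_k}>\frac12$, which means $|\kappa_k|<1$. Hence also $|\rho_k|<1$.

Let $H$ be complex $\ell^2$, viewed as a real Hilbert space, with standard unit vectors $e_k$. Let $T$ multiply the $k$-th coordinate by $\kappa_k$. Then $T$ is nonexpansive and $\Gamma=\{0\}$. The iteration reads $x_{n+1}=Sw_n+r_n$, where $S$ multiplies the $k$-th coordinate by $\rho_k$.

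We form $x_0,x_1,\dots$ by listing finite blocks one after another. Block $k$ consists of the vectors $2^{-k}\zeta e_k$, where $\zeta$ runs through

$$1,\ s_k,\ \dots,\ s_k^{m},\ s_k^{m}\rho_k,\ \dots,\ s_k^{m}\rho_k^{\,j}.$$

Here $m\geq1$ is least with $2^{-k}|s_k|^m\ge k$, and $j\ge1$ is least with $|s_k^m\rho_k^{\,j}|\le1$. Put $\theta_n=\theta$ at the positions $\zeta=s_k^i$ with $1\le i<m$, and $\theta_n=0$ elsewhere. Define $r_n=x_{n+1}-Sw_n$, so that $\{x_n\}$ is generated by Algorithm 1.

At a position of block $k$ with $\theta_n=\theta$, we have

$$Sw_n=\rho_k\big((1+\theta)s_k-\theta\big)x_{n-1}=s_k^2x_{n-1}=x_{n+1},\qquad \theta_n\|x_n-x_{n-1}\|\le|s_k-1|\,\|x_{n-1}\|\le\frac1k.$$

At the other interior positions, $Sw_n=\rho_kx_n=x_{n+1}$. Thus $r_n$ can be nonzero only at the first and last positions of a block, where $\|r_n\|\le\|x_{n+1}\|+\|x_n\|\le3\cdot2^{-k}$. Consequently (i), (iii), (iv) and (1.4) hold, with $\theta_n\in\{0,\theta\}$. But block $k$ contains a vector of norm at least $k$. So $\{x_n\}$ is unbounded and does not converge weakly.

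## 6. Conclusion

The convergence theorem of [13] fails when the inertial terms are only required to tend to zero. When they are summable, both of its conclusions hold under its remaining hypotheses. The proof needs only the one-step estimate (3.2), Lemma 2.3 and the comparison (3.7), together with elementary Hilbert space facts.
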